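# Hellinger Distance Controls Forward KL Divergence for Variational Mixtures in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of correcting a variational approximation by importance sampling is governed by the forward Kullback–Leibler (KL) divergence, an expectation under the intractable target. Campbell and Li proposed boosting in Hellinger distance partly as a surrogate for it. Known comparisons between the two divergences, however, depend on the dimension or on moments of the unknown density ratio. We prove a comparison that depends on neither. Suppose the target has log-density curvature bounded above and satisfies Talagrand's transport inequality. Then its forward KL divergence to any Gaussian mixture with covariances bounded below is within a constant factor of $-\log(1-H^2)$, where $H$ is the Hellinger distance. The constant does not depend on the dimension or on the number, weights and locations of the components. Under a Poincaré inequality the same holds with an extra quadratic term. For log-smooth targets both statements have converses, so these two inequalities characterize when such control is possible. As a consequence, Hellinger boosting competes with the best mixture in forward KL divergence, even under misspecification. The proof extends a triangular transport beyond its endpoint and uses mean-zero noise to restore the entropy lost where the extension folds.

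## 1 Introduction

Variational inference replaces a target density $p$ with a tractable approximation $q$. Boosting methods [1–3] take $q$ to be a mixture and grow it one component at a time, and the remaining error can be removed by importance sampling. Chatterjee and Diaconis [4] showed that this requires about $\exp \mathrm{KL}(p\|q)$ draws, provided that the log importance weight concentrates. The forward divergence $\mathrm{KL}(p\|q)$ is therefore the natural objective. But it is an expectation under $p$, so methods that minimize it directly must themselves rely on importance sampling [5].

Universal boosting variational inference (UBVI), due to Campbell and Li [6], minimizes the Hellinger distance instead. They argued that this gives some control of the forward KL divergence, and illustrated the effect on Gaussian targets. Their bound involves a second moment of $\log(p/q)$ under $p$, which is no easier to control than the divergence itself. There is also reason to doubt that a useful bound exists. The Hellinger distance charges only a bounded amount for a region that $q$ misses, and a mixture in high dimension has many ways to miss a region.

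In this paper we show that the Hellinger distance does control the forward KL divergence, with no dependence on the dimension or the size of the mixture. The target need not be log-concave. It needs a one-sided curvature bound and one of the functional inequalities commonly used to analyze Markov chain Monte Carlo. The approximation needs only the opposite curvature bound, which every Gaussian mixture with covariances bounded below satisfies. We also prove that the functional inequalities are necessary. Finally, we derive a forward KL oracle inequality for UBVI and verify the concentration hypothesis of [4] for its output.

## 2 Background: mixtures and comparisons of divergences

For densities $p,q$ on $\mathbb R^d$, define

$$H^2(p,q)=1-\int\sqrt{pq},\qquad B(p,q)=-2\log\big(1-H^2(p,q)\big).$$

The quantity $B$ is the Rényi divergence of order $1/2$. It lies between $2H^2$ and $3H^2$ when $H^2\le 1/2$, and it remains informative when $H$ is close to 1. By Jensen's inequality,

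$$B(p,q)\le\min\{\mathrm{KL}(p\|q),\ \mathrm{KL}(q\|p)\}.\tag{1}$$

Classical bounds in the other direction assume that $p/q$ is bounded or has a bounded moment [7, 8]. Structural assumptions can replace these, usually at a price in dimension. For isotropic log-concave $p$ and standard Gaussian $q$, Meckes and Meckes [9] bound KL divergence by total variation with a factor at least linear in $d$. For two Gaussian location mixtures with compactly supported mixing measures, Jia, Polyanskiy and Wu [10] obtain $\mathrm{KL}\le CH^2$ with $C$ growing in $d$, or a dimension-free bound with an extra logarithm. The closest dimension-free result we know is a convexity theorem of Chen [11]. It implies $\mathrm{KL}(p\|q)\le2B(p,q)$ when $p$ is Gaussian and $\log(q/p)$ is convex.

We work with two classes of densities, indexed by $\beta>0$:

- $\mathcal P_\beta$ consists of the densities $p=e^{-V}$ with finite second moment for which $V+\frac\beta2|x|^2$ is convex. The value $V=+\infty$ is allowed.
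- $\mathcal Q_\beta$ consists of the densities $q=e^{-\Psi}$ for which $\Psi-\frac\beta2|x|^2$ is finite and concave on $\mathbb R^d$.

Both classes grow with $\beta$. Every log-concave density belongs to $\mathcal P_\beta$. The class $\mathcal Q_\beta$ contains the approximations produced by boosting.

**Proposition 1.** *$\mathcal Q_\beta$ contains $\mathcal N(m,\Sigma)$ whenever $\Sigma\succeq\beta^{-1}I$. It is closed under finite and continuous mixtures. It also contains every density of the form $(\sum_i\lambda_i\sqrt{q_i})^2$ with $\lambda_i\ge0$ and $q_i\in\mathcal Q_\beta$.*

Write $W_2$ for the quadratic Wasserstein distance. The Talagrand constant $C_T$ and the Poincaré constant $C_P$ of $p$ are the smallest numbers such that

$$W_2^2(\mu,p)\le2C_T\,\mathrm{KL}(\mu\|p),\qquad \mathrm{Var}_p(\phi)\le C_P\,\mathbb E_p|\nabla\phi|^2$$

for all densities $\mu$ and all locally Lipschitz $\phi$. We have $C_P\le C_T$, and $C_T$ is at most the log-Sobolev constant [12]. We call $p$ *$\alpha$-strongly log-concave* if $V-\frac\alpha2|x|^2$ is convex, in which case $C_T\le1/\alpha$.

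Three one-dimensional examples limit what any comparison can say.

**Proposition 2.**

1. *For $p=\mathcal N(0,1)$ and $\beta>1$, some Gaussian mixture $q\in\mathcal Q_\beta$ has $B(p,q)\le\log2$ and $\mathrm{KL}(p\|q)\ge\beta/4-\frac12\log(e\beta)$.*
2. *For $q=\mathcal N(0,1)$, there are targets with $C_T\le4$, $B(p,q)\le\log 2$ and $\mathrm{KL}(p\|q)$ arbitrarily large.*
3. *For $p=\frac12e^{-|x|}$ and $q=\mathcal N(m,1)$ with $m\ge0$, we have $B(p,q)\le m+1$ and $\mathrm{KL}(p\|q)\ge m^2/2$.*

Thus the constant must grow linearly in $\beta$, some regularity of the target is needed, and exponential tails force a quadratic term.

## 3 A dimension-free comparison

### 3.1 The guarantee and its converse

Our main result has the linear dependence on $\beta$ and the quadratic term that Proposition 2 requires, and no dependence on $d$.

**Theorem 3.** *Let $p\in\mathcal P_\beta$ and $q\in\mathcal Q_\beta$, in any dimension, and write $B=B(p,q)$.*

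*(a) If $C_T<\infty$, then*

$$B\le\mathrm{KL}(p\|q)\le324\,(1+4\beta C_T)\,B.$$

*If $p$ is $\alpha$-strongly log-concave, the constant may be replaced by $4(34+\beta/\alpha)$.*

*(b) If $C_P<\infty$, then*

$$\mathrm{KL}(p\|q)\le324\,\big(1+34\beta C_P(1+B)\big)\,B$$

*and*

$$\mathrm{Var}_p\Big(\log\frac pq\Big)\le324\,(1+4\beta C_P)\,\mathrm{KL}(p\|q).$$

The divergences are affine invariant, so the hypotheses may be checked after any linear preconditioning. We have not optimized the numerical constants.

The functional inequalities cannot be weakened. To make this precise, we ask for a comparison that holds uniformly over the products $p^{\otimes n}$. The approximation $q$ on $\mathbb R^{nd}$ need not be a product.

**Theorem 4.** *Let $p=e^{-V}$ with $-\beta I\preceq\nabla^2V\preceq\beta I$ on $\mathbb R^d$. Below, $n$ ranges over $\mathbb N$, $q$ ranges over $\mathcal Q_{2\beta}$ on $\mathbb R^{nd}$, and $B=B(p^{\otimes n},q)$.*

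*(a) There is a constant $C$ with $\mathrm{KL}(p^{\otimes n}\|q)\le CB$ for all $n,q$ if and only if $C_T<\infty$.*

*(b) The following are equivalent:*

1. *$C_P<\infty$.*
2. *There is a constant $C$ with $\mathrm{KL}(p^{\otimes n}\|q)\le C(B+B^2)$ for all $n,q$.*
3. *$\mathrm{KL}(p^{\otimes n}\|q)$ is bounded over all $n,q$ with $H^2(p^{\otimes n},q)\le1/2$.*

In particular, dimension-free control at the single accuracy $H^2=1/2$ already forces a quadratic bound at every accuracy.

Theorem 3 follows from an inequality among three densities that needs no functional inequality.

**Theorem 5.** *Let $p\in\mathcal P_\beta$ and $q\in\mathcal Q_\beta$. Then $\mathrm{KL}(p\|q)<\infty$. For every density $\mu$ such that $\Delta=\mathrm{KL}(\mu\|p)+2\beta W_2^2(\mu,p)$ is finite,*

$$\mathrm{KL}(p\|q)-\mathrm{KL}(\mu\|q)\le18\sqrt{\Delta\cdot\mathrm{KL}(p\|q)}.\tag{2}$$

*Consequently,*

$$\mathrm{KL}(p\|q)\le2\,\mathrm{KL}(\mu\|q)+324\,\Delta.\tag{3}$$

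Both divergences on the right of (3) are expectations under $\mu$, which may live on a set of very small $p$-probability. The inequality says that if $q$ covers one part of $p$, then it covers all of $p$, up to the cost of reaching the rest from that part.

All proofs are in Appendix A. The argument has three steps: an entropy estimate on the line, its extension to strongly log-concave targets in $\mathbb R^d$, and a reduction of general targets to that case.

### 3.2 Extrapolating along a triangular transport

Write $h$ for differential entropy, and couple $X\sim p$ with $Y\sim\mu$. We need an upper bound on $\mathbb E\Psi(X)$. Since $\Psi$ is concave up to a quadratic, it suffices to have an upper bound at $Y$ and a lower bound at a point beyond $Y$, namely $Z=X+a(Y-X)$ with $a>1$. Because $q$ integrates to one, Gibbs' inequality gives the lower bound $\mathbb E\Psi(Z)\ge h(Z)$.

It remains to show that $h(Z)$ is nearly as large as the linear extrapolation of $h(X)$ and $h(Y)$. This can fail, because the extrapolated map can fold or even collapse a set of positive probability to a point. However, the concavity argument uses only the conditional mean of $Z$. We may therefore add mean-zero noise where the map folds. The next lemma shows that noise proportional to the depth of the fold is enough. Define

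$$r(s)=s-1-\log s\ \ge0,\qquad s>0.$$

**Lemma 6.** *Let $X$ have a positive, $C^1$, $\alpha$-strongly log-concave density on a compact interval. Let $S$ be $C^1$ on that interval with $S'>0$, and let $a\ge1$. There is a bounded random variable $Z$, a function of $X$ and an independent uniform variable, such that*

$$\mathbb E[Z\mid X]=X+a(S(X)-X),\qquad \mathbb E\,\mathrm{Var}(Z\mid X)\le\frac{2a^2}{3\alpha}\,\mathbb E\,r(S'(X)),$$

$$h(Z)\ge h(X)+a\,\mathbb E\log S'(X)-34a^2\,\mathbb E\,r(S'(X)).$$

Both errors are linear in $\mathbb E\,r(S')$, with no additive constant and no logarithmic factor. They can therefore be summed over the coordinates of a triangular map, and the sum is at most a multiple of $\mathrm{KL}(\mu\|p)$. This is why the dimension disappears.

**Lemma 7.** *Let $p$ be $\alpha$-strongly log-concave on $\mathbb R^d$ and let $q\in\mathcal Q_\beta$. For every density $\mu$ and every $a\ge1$,*

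$$(a-1)\,\mathrm{KL}(p\|q)\le a\,\mathrm{KL}(\mu\|q)+a^2\Big(34+\frac\beta\alpha\Big)\mathrm{KL}(\mu\|p).\tag{4}$$

A target in $\mathcal P_\beta$ becomes strongly log-concave after conditioning on a Gaussian observation of $X$. Averaging (4) over such observations gives Theorem 5. We then choose $\mu\propto\sqrt{pq}$. Under a Poincaré inequality, the transport term is handled by the following estimate.

**Lemma 8.** *If $C_P<\infty$ and $\mu\ll p$ satisfies $\log\int\mu^2/p\le b$, then $W_2^2(\mu,p)\le17\,C_P\,b(1+b)$.*

## 4 Consequences for variational boosting

We recall UBVI [6]. Let $f=\sqrt p$, let $\mathcal H$ be a family of square-root densities, and set $\bar g_0=0$. At step $n+1$ the algorithm selects $g_{n+1}\in\mathcal H$ maximizing

$$\frac{\langle f-\langle f,\bar g_n\rangle\bar g_n,\ g\rangle}{\sqrt{1-\langle g,\bar g_n\rangle^2}}.\tag{5}$$

It then takes $\bar g_{n+1}$ to be the unit-norm nonnegative combination of $g_1,\dots,g_{n+1}$ best aligned with $f$. The output after $N$ steps is $q_N=\bar g_N^2$. We assume that these maximizations are solved exactly.

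Let $\mathcal M_M$ be the set of densities $(\sum_{i=1}^M\lambda_ig^{(i)})^2$ with $\lambda_i\ge0$ and $g^{(i)}\in\mathcal H$.

**Corollary 9.** *Suppose $p\in\mathcal P_\beta$, $C_T<\infty$, and $g^2\in\mathcal Q_\beta$ for all $g\in\mathcal H$. Then for all $M,N\geq1$,*

$$\mathrm{KL}(p\|q_N)\le324(1+4\beta C_T)\left[\inf_{\xi\in\mathcal M_M}\mathrm{KL}(p\|\xi)+\log\Big(1+\frac{4M}N\Big)\right].$$

So UBVI fits mixtures in forward KL divergence up to a constant factor, with an $O(M/N)$ remainder, although it never takes an expectation under $p$. The classical greedy bound of Li and Barron [13] for this divergence requires bounded density ratios between components. That condition excludes Gaussians on $\mathbb R^d$.

Next, let $I_n(\phi)=\frac1n\sum_{i=1}^n\phi(X_i)p(X_i)/q(X_i)$, where the $X_i$ are independent draws from $q$.

**Corollary 10.** *Let $p\in\mathcal P_\beta$ with $C_P<\infty$, and let $q\in\mathcal Q_\beta$. Set $K=\mathrm{KL}(p\|q)$, $v=324(1+4\beta C_P)K$ and $t=|\log n-K|$. Then*

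$$\mathbb E\big|I_n(\phi)-\mathbb E_p\phi\big|\le\|\phi\|_{L^2(p)}\Big(e^{-t/4}+\frac{4\sqrt v}t\Big)\quad\text{if }\log n>K,$$

$$\mathbb P\big(I_n(1)\ge\tfrac12\big)\le e^{-t/2}+\frac{8v}{t^2}\quad\text{if }\log n<K.$$

Importance sampling thus passes from failure to success at $\log n=K\pm O(1+\sqrt v)$. When $\beta C_T$ is bounded, Theorem 3(a) makes the required sample size polynomial in $1/(1-H^2)$, even if $H$ is close to 1.

By (1), Theorem 3 also bounds the forward KL divergence in terms of the reverse one. Guarantees for reverse KL boosting therefore transfer to the forward divergence whenever the target and components satisfy our hypotheses.

## 5 Examples

**Regression posteriors.** A concave log-likelihood with a $\mathcal N(0,\alpha^{-1}I)$ prior gives an $\alpha$-strongly log-concave posterior. This includes logistic and Poisson regression, nonsmooth losses, and convex constraints. Every Gaussian mixture with covariances at least $\sigma^2I$ then satisfies

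$$\mathrm{KL}(p\|q)\le\Big(136+\frac4{\alpha\sigma^2}\Big)B(p,q).$$

**Arbitrary log-concave targets.** Every log-concave density has $C_P<\infty$, so Theorem 3(b) applies. The recent proofs of the Kannan–Lovász–Simonovits conjecture [14, 15] give $C_P\le C\|\mathrm{Cov}(p)\|_{\rm op}$ with $C$ universal. The comparison then depends only on the ratio of the largest target variance to the smallest component variance. We do not use these results elsewhere.

**Multimodal targets.** Let $p=\pi*\mathcal N(0,I)$ with $\pi$ supported in a ball of radius $R$. Then $\nabla^2V\succeq(1-R^2)I$, and the log-Sobolev constant of $p$ is bounded in terms of $R$ alone [16]. Hence $\mathrm{KL}(p\|q)\le C_R\,B(p,q)$ for every $q=\pi'*\mathcal N(0,I)$. In the setting of [10], this removes both the dimension and the logarithm, at the price of a worse dependence on $R$. It also places no restriction on $\pi'$.

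## 6 Conclusion

For mixtures whose components have bounded curvature, Hellinger accuracy implies forward KL accuracy with no loss in the dimension or the number of components. For log-smooth targets, Talagrand's inequality characterizes linear control, and the Poincaré inequality characterizes the existence of any uniform control. These results justify the Hellinger distance as an objective for building importance sampling proposals. They do not say how many components a given target needs, or how to solve the nonconvex component optimizations.

## A Proofs

Throughout, $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$, and $\mathbb E[F;A]=\mathbb E[F\mathbf 1_A]$.

### A.1 Proofs of the background propositions

**Proof of Proposition 1.** Membership in $\mathcal Q_\beta$ means that $q(x)e^{\beta|x|^2/2}$ is positive, finite and log-convex. This holds for the stated Gaussians. By Hölder's inequality, sums and integrals of log-convex functions are log-convex. A convex function that is finite almost everywhere is finite everywhere, so mixtures remain in the class. For the last claim, apply the same argument to the functions $\sqrt{q_i(x)}\,e^{\beta|x|^2/4}$. ∎

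**Proof of Proposition 2.**

1. Take $q(x)=2\int_0^\infty\mathcal N(x;z,1/\beta)\,\mathcal N(z;0,1-1/\beta)\,dz$. Then $q\le2p$, so $B\le\log2$ by (1). Also $-\log q(x)\ge\frac\beta2x_-^2+\frac12\log(2\pi/\beta)$. Integrate against $p$ and subtract $h(p)=\frac12\log(2\pi e)$.

2. Take $p=\frac12\mathcal N(0,1)+\frac12\mathcal N(0,\delta^2)$ with $\delta<1$. Again $q\le2p$. The increasing map $T$ from $q$ to $p$ satisfies $|T(x)|\le|x|$, so $T'(x)=q(x)/p(T(x))\le2$. Hence $C_T\le4$. As $\delta\to0$, $p$ converges weakly to a measure with an atom, so $\mathrm{KL}(p\|q)\to\infty$ by lower semicontinuity.

3. Direct computation gives $\mathrm{KL}(q\|p)\le m+1$ and $\mathrm{KL}(p\|q)=\mathrm{KL}(p\|\mathcal N(0,1))+m^2/2$. Apply (1). ∎

### A.2 Proofs of the extrapolation inequalities

**Proof of Lemma 6.** Write the density of $X$ as $f=e^{-\varphi}$ and let $m$ be its mode, which may be an endpoint. Strong convexity gives

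$$\varphi'(x)\,(x-m)\ge\alpha(x-m)^2.\tag{6}$$

Functions inside expectations are evaluated at $X$.

*Construction.* We run F. Riesz's rising sun construction outward from the mode. Put $u(x)=a(S(x)-x)$ and $k(x)=x/2+u(x)$. Define

$$\tilde k(x)=\begin{cases}\max_{[m,x]}k,&x\ge m,\\ \min_{[x,m]}k,&x\le m,\end{cases}\qquad G(x)=\frac x2+\tilde k(x),\qquad D=\tilde k-k,\qquad\Omega=\{D\ne0\}.$$

The function $\tilde k$ is Lipschitz and nondecreasing, so $G$ is Lipschitz with $G'\ge1/2$ almost everywhere. The function $D$ is nonnegative to the right of $m$ and nonpositive to the left, so $\varphi'D\ge0$. Moreover, $\tilde k$ is locally constant on $\Omega$, and $D'=0$ almost everywhere on $\Omega^c$. Therefore, almost everywhere,

$$G'=\tfrac12,\ \ D'=-\tfrac12-u'\ \text{ on }\Omega;\qquad G'=1+u'\ge\tfrac12,\ \ D'=0\ \text{ on }\Omega^c.\tag{7}$$

Let $\zeta$ be uniform on $[0,2]$ and independent of $X$, and set

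$$Z_0=G(X),\qquad Z=Z_0-\zeta D(X).$$

Then $\mathbb E[Z\mid X]=X+u(X)$ and $\mathrm{Var}(Z\mid X)=D(X)^2/3$.

*The variance.* By (7), $D'\le u'_-$. For $x>m$, Cauchy–Schwarz gives

$$D(x)^2\le(x-m)\int_m^x(u'_-)^2.$$

By (6), $\int_{x>s}(x-m)f(x)\,dx\le f(s)/\alpha$ for $s>m$. Fubini's theorem, together with the mirror argument to the left of $m$, gives

$$\mathbb ED^2\le\alpha^{-1}\,\mathbb E(u'_-)^2.\tag{8}$$

*The size of the folded set.* Let

$$\omega=\mathbb P(X\in\Omega),\qquad J=\mathbb ED',\qquad A=\mathbb E[(u'_-)^2;\Omega].$$

Integrate $J$ by parts. The boundary term is nonnegative because of the signs of $D$ at the two endpoints, so

$$0\le\mathbb E[\varphi'D]\le J.\tag{9}$$

By (7) and the inequality $t\le t^2+1/4$, we have $J+\omega/2=\mathbb E[-u';\Omega]\le A+\omega/4$. Thus

$$J+\omega/4\le A.\tag{10}$$

*The entropy of $Z_0$.* We have $\log G'=(G'-1)-r(G')$ and $G'-1=u'+D'$. The change of variables formula gives

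$$h(Z_0)=h(X)+\mathbb Eu'+J-r(\tfrac12)\,\omega-\mathbb E[r(1+u');\Omega^c].\tag{11}$$

*The entropy of $Z$.* Let $g_0$ be the density of $Z_0$. We may choose it so that $g_0(G(x))\le2f(x)$ everywhere, with equality on $\Omega$, and $g_0=0$ outside the range of $G$. Let $g_1$ be the density of the measure $\mathbb P(Z\in\cdot\,,\,X\in\Omega)$, so that $\int g_1=\omega$. Then $Z$ has a density $g\le g_0+g_1$, and

$$h(Z_0)-h(Z)=\mathbb E\log\frac{g(Z)}{g_0(Z_0)}.\tag{12}$$

On $\{X\notin\Omega\}$ we have $Z=Z_0$. This event contributes at most $\mathbb E[g_1(Z_0)/g_0(Z_0)]\le\omega$ to (12).

Now let $X\in\Omega$. If $Z=G(x')$ for some $x'$, then $|X-x'|\le2\zeta|D(X)|$. Convexity of $\varphi$ gives

$$g_0(Z)\le2f(x')\le2f(X)\,e^{\varphi'(X)(X-x')}\le g_0(Z_0)\,e^{2\zeta\varphi'D}.$$

The resulting bound also holds when $Z$ is outside the range of $G$. Using $\varphi'D\ge0$ and $\log(1+t)\le\sqrt t$, we obtain

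$$\log\frac{g(Z)}{g_0(Z_0)}\le2\zeta\varphi'D+\sqrt{\frac{g_1(Z)}{g_0(Z_0)}}.$$

By (9), the first term contributes at most $2J$ to (12).

For the second term, let $\mathsf M\psi(z)$ be the supremum of the averages of $|\psi|$ over intervals with an endpoint at $z$. Each of the two one-sided maximal operators has norm at most 2 on $L^2(\mathbb R)$ [17], so $\|\mathsf M\psi\|_2\le3\|\psi\|_2$. Given $X\in\Omega$, the variable $Z$ is uniform on an interval with endpoint $Z_0$. Hence

$$\mathbb E\left[\sqrt{\frac{g_1(Z)}{g_0(Z_0)}}\,;\,\Omega\right]\le\int_{G(\Omega)}\sqrt{g_0}\ \mathsf M\sqrt{g_1}\le\sqrt\omega\cdot3\sqrt\omega=3\omega.$$

In total, $h(Z_0)-h(Z)\le2J+4\omega$. Combine this with (11). Since $r(\frac12)<\frac14$, (10) gives $J+(4+r(\frac12))\omega\le17A$. Therefore

$$h(Z)\ge h(X)+\mathbb Eu'-17A-\mathbb E[r(1+u');\Omega^c].\tag{13}$$

*Conclusion.* The function

$$\frac{r(1+t)}{t^2}=\int_0^1\frac{s}{1+st}\,ds$$

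is decreasing on $(-1,\infty)$. It equals $1/2$ at $t=0$ and is below 1 at $t=-1/2$. Since $u'=a(S'-1)$ and $a\ge1$, it follows that:

- $(u'_-)^2\le2a^2r(S')$ everywhere;
- $r(1+u')\le(u')^2\le2a^2r(S')$ where $-\frac12\le u'\le0$;
- $r(1+u')\le a^2r(S')$ where $u'\ge0$.

The first bound and (8) give the variance claim. The three bounds together show that the last two terms of (13) cost at most $34a^2\,\mathbb Er(S')$. Finally, $u'\ge a\log S'$. ∎

**Proof of Lemma 7.** We may assume that the right side of (4) is finite.

*Smooth densities on a cube.* Suppose first that $p=e^{-V}$ and $\mu$ are supported on $[-R,R]^d$ and are smooth and positive there. Let $S$ be the Knothe–Rosenblatt map from $p$ to $\mu$. Its $i$th coordinate $S_i(x_1,\dots,x_i)$ is the increasing map in $x_i$ between the corresponding conditional distributions. The map is $C^1$, satisfies $\partial_iS_i>0$, and has $S_i=x_i$ when $x_i=\pm R$. Put

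$$X\sim p,\qquad Y=S(X),\qquad w(x)=S(x)-x,\qquad \mathcal R=\sum_i\mathbb E\,r(\partial_iS_i).$$

We begin with the standard transport computation [18, 19]. By change of variables, $h(Y)=h(X)+\sum_i\mathbb E\log\partial_iS_i$. Integration by parts gives $\mathbb E[\nabla V\cdot w]=\mathbb E\,\mathrm{div}\,w$, with no boundary term. Strong convexity then yields

$$\mathrm{KL}(\mu\|p)=\mathbb E\Big[V(Y)-V(X)-\sum_i\log\partial_iS_i\Big]\ge\frac\alpha2\,\mathbb E|w|^2+\mathcal R.\tag{14}$$

By Prékopa's theorem, the law of $X_i$ given $X_{<i}$ is $\alpha$-strongly log-concave. Apply Lemma 6 to this law and the map $S_i(X_{<i},\cdot)$, using independent uniform variables $\zeta_i$. This produces $Z_i$ as a function of $(X_{\le i},\zeta_i)$. The function is measurable, because the mode and the running extrema depend continuously on $X_{<i}$.

Since $Z_{<i}$ is a function of $(X_{<i},\zeta_{<i})$, the chain rule gives

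$$h(Z)\ge\sum_ih(Z_i\mid X_{<i},\zeta_{<i})=\sum_ih(Z_i\mid X_{<i}).$$

Summing the bounds of Lemma 6, we obtain

$$h(Z)\ge a\,h(Y)-(a-1)h(X)-34a^2\mathcal R,\tag{15}$$

$$\mathbb E[Z\mid X]=X+aw,\qquad\mathbb E|Z-Y|^2\le(a-1)^2\,\mathbb E|w|^2+\frac{2a^2}{3\alpha}\mathcal R.$$

Given $X$, consider the random vector that equals $X$ with probability $1-1/a$ and $Z$ with probability $1/a$. Its conditional mean is $Y$. Jensen's inequality for the concave function $\Psi-\frac\beta2|x|^2$, followed by (14), gives

$$\begin{aligned}(a-1)\mathbb E\Psi(X)+\mathbb E\Psi(Z)&\le a\,\mathbb E\Psi(Y)+\frac\beta2\Big[(a-1)\mathbb E|w|^2+\mathbb E|Z-Y|^2\Big]\\&\le a\,\mathbb E\Psi(Y)+a^2\frac\beta\alpha\,\mathrm{KL}(\mu\|p).\end{aligned}$$

Insert Gibbs' inequality $\mathbb E\Psi(Z)\ge h(Z)$, then (15), and then $\mathcal R\le\mathrm{KL}(\mu\|p)$. Since $\mathrm{KL}(p\|q)=\mathbb E\Psi(X)-h(X)$, and likewise for $\mu$, this is (4).

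*General densities.* The density $p$ is bounded and has Gaussian tails. Hence $\mathrm{KL}(\mu\|p)<\infty$ implies that $\mu$ has finite second moment and finite entropy.

Let $p_\delta,\mu_\delta$ be the convolutions of $p,\mu$ with $\mathcal N(0,\delta I)$. They are smooth and positive, and $p_\delta$ is $\alpha/(1+\alpha\delta)$-strongly log-concave. By data processing, $\mathrm{KL}(\mu_\delta\|p_\delta)\le\mathrm{KL}(\mu\|p)$. Convolution increases entropy, so Jensen's inequality for $\Psi-\frac\beta2|x|^2$ gives

$$\mathrm{KL}(\mu_\delta\|q)\le\mathrm{KL}(\mu\|q)+\beta\delta d/2.$$

Apply the cube case to the normalized restrictions of $p_\delta$ and $\mu_\delta$ to $[-R,R]^d$, keeping $q$ fixed. As $R\to\infty$, the right side of (4) converges by dominated convergence. Then let $\delta\to0$. In both limits, the left side is handled by lower semicontinuity of relative entropy. ∎

**Proof of Theorem 5.** Put $U=\log(p/q)=\Psi-V$ and $K=\mathrm{KL}(p\|q)$. The curvature bounds imply $U\le C(1+|x|^2)$ for some $C$, so $K<\infty$. Since $\Delta<\infty$, the density $\mu$ has finite second moment, so $U_+$ is $\mu$-integrable. So is $U_-$, because $\mathbb E_pe^{-U}\le1$ and $\mathrm{KL}(\mu\|p)<\infty$.

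For a density $\nu$, define

$$\bar\nu=\nu*\mathcal N\big(0,(2\beta)^{-1}I\big),\qquad \nu_y(x)\propto\nu(x)\,e^{-\beta|x-y|^2}.$$

These are the law of a noisy observation and the corresponding posterior, so $\int\nu_y\,\bar\nu(y)\,dy=\nu$. The density $p_y$ is $\beta$-strongly log-concave, and $q_y\in\mathcal Q_{3\beta}$. Also

$$\log(p_y/q_y)=U+\ell(y),\qquad \ell=\log(\bar q/\bar p).$$

Apply Lemma 7 to the densities $p_y$, $q_y$ and $\mu_{y'}$. Substitute

$$\mathrm{KL}(\mu_{y'}\|q_y)=\mathrm{KL}(\mu_{y'}\|p_y)+\mathbb E_{\mu_{y'}}U+\ell(y),$$

and use $a+37a^2\le38a^2$. For $a\ge1$ this gives

$$(a-1)\,\mathbb E_{p_y}U\le a\,\mathbb E_{\mu_{y'}}U+\ell(y)+38a^2\,\mathrm{KL}(\mu_{y'}\|p_y).\tag{16}$$

To bound the last term, let $\Lambda(y)=\log\int p(x)e^{-\beta|x|^2+2\beta x\cdot y}dx$. Its Hessian is $4\beta^2\mathrm{Cov}(p_y)\preceq4\beta I$. Therefore

$$\log\int\frac{p_{y'}^2}{p_y}=\Lambda(2y'-y)-2\Lambda(y')+\Lambda(y)\le4\beta|y-y'|^2.$$

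The Donsker–Varadhan inequality now gives

$$\begin{aligned}\mathrm{KL}(\mu_{y'}\|p_y)&=\mathrm{KL}(\mu_{y'}\|p_{y'})+\mathbb E_{\mu_{y'}}\log\frac{p_{y'}}{p_y}\\&\le2\,\mathrm{KL}(\mu_{y'}\|p_{y'})+4\beta|y-y'|^2.\end{aligned}\tag{17}$$

Take an optimal coupling of $p$ and $\mu$, and add the same Gaussian noise to both coordinates. This gives $y\sim\bar p$ and $y'\sim\bar\mu$ with $\mathbb E|y-y'|^2=W_2^2(\mu,p)$. The chain rule gives $\mathbb E\,\mathrm{KL}(\mu_{y'}\|p_{y'})\le\mathrm{KL}(\mu\|p)$, so (17) has mean at most $2\Delta$. Moreover, $\mathbb E\ell(y)=-\mathrm{KL}(\bar p\|\bar q)\le0$. Averaging (16), we find

$$(a-1)K\le a\,\mathbb E_\mu U+76a^2\Delta\le a\,\mathrm{KL}(\mu\|q)+76a^2\Delta.$$

Equivalently,

$$K-\mathrm{KL}(\mu\|q)\le K/a+76a\Delta.$$

This last inequality is trivial for $0<a<1$, so we may minimize over all $a>0$. Since $2\sqrt{76}<18$, we obtain (2). Inequality (3) follows from $18\sqrt{K\Delta}\le K/2+162\Delta$. ∎

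### A.3 Proofs of the comparison and its converse

We use Liu's form of the transport–variance inequality [20]:

$$W_2^2(\nu,p)\le2C_P\Big(\int\frac{\nu^2}p-1\Big)\quad\text{for every density }\nu\ll p.\tag{18}$$

**Proof of Lemma 8.** If $b\le2$, then (18) gives $W_2^2\le2C_P(e^b-1)\le7C_Pb$. For $b>2$ we use the Hamilton–Jacobi method of [21].

Let $\phi$ be bounded and Lipschitz, and set

$$u_t(x)=\inf_y\Big\{\phi(y)+\frac{|x-y|^2}{2t}\Big\}.$$

This function is bounded, Lipschitz in $(t,x)$ and nonincreasing in $t$. It satisfies $\partial_tu_t=-\frac12|\nabla u_t|^2$ almost everywhere. By Kantorovich duality, $\frac12W_2^2(\mu,p)$ is the supremum over $\phi$ of $\mathbb E_\mu u_1-\mathbb E_p\phi$.

Let $m$ be a median of $u_{1/2}$ under $p$, and let $\nu$ be $p$ conditioned on $\{u_{1/2}\ge m\}$. By (18),

$$m\le\mathbb E_\nu u_{1/2}\le\mathbb E_p\phi+W_2^2(\nu,p)\le\mathbb E_p\phi+2C_P.$$

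For $t\ge1/2$, the function $v_t=(u_t-m)_+$ vanishes with $p$-probability at least $1/2$. Hence $\mathrm{Var}_p(v_t^{(b+1)/2})\ge\frac12\mathbb E_pv_t^{b+1}$. For almost every such $t$, the Poincaré and Jensen inequalities give

$$\frac d{dt}\mathbb E_pv_t^b=-\frac{2b}{(b+1)^2}\,\mathbb E_p\big|\nabla v_t^{(b+1)/2}\big|^2\le-\frac b{(b+1)^2C_P}\big(\mathbb E_pv_t^b\big)^{1+1/b}.$$

Integrating from $1/2$ to $1$ yields $\|v_1\|_{L^b(p)}\le2(b+1)^2C_P$.

Interpolation between $L^1(p)$ and $L^2(p)$ gives

$$\|\mu/p\|_{L^{b/(b-1)}(p)}\le\Big(\int\frac{\mu^2}p\Big)^{1/b}\le e.$$

By Hölder's inequality, $\mathbb E_\mu u_1\le m+2e(b+1)^2C_P$. Therefore

$$W_2^2(\mu,p)\le4C_P+4e(b+1)^2C_P\le17\,C_P\,b(1+b),$$

where the last step uses $b>2$. ∎

**Proof of Theorem 3.** The lower bound in (a) is (1). For the upper bounds, take $\mu=e^{B/2}\sqrt{pq}$. This is a density, and

$$\mathrm{KL}(\mu\|p)+\mathrm{KL}(\mu\|q)=B,\qquad\int\frac{\mu^2}p\le e^B.$$

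For (a), we have $\Delta\le(1+4\beta C_T)\mathrm{KL}(\mu\|p)$, and (3) gives the claim. In the strongly log-concave case, use (4) with $a=2$ instead.

For (b), Lemma 8 gives $\Delta\le\mathrm{KL}(\mu\|p)+34\beta C_PB(1+B)$. The first claim again follows from (3).

For the variance, keep the notation $U=\log(p/q)$ and $K=\mathrm{KL}(p\|q)$. Let $\phi$ be bounded with $\mathbb E_p\phi=0$ and $\mathbb E_p\phi^2=1$, and take $\mu=(1-\delta\phi)p$ for small $\delta>0$. Then $\mathrm{KL}(\mu\|p)\le\delta^2$, and (18) gives $\Delta\le\delta^2(1+4\beta C_P)$. Also

$$K-\mathrm{KL}(\mu\|q)=\delta\,\mathbb E_p[\phi U]-\mathrm{KL}(\mu\|p).$$

Substitute in (2), divide by $\delta$, and let $\delta\to0$. This gives

$$\mathbb E_p[\phi U]\le18\sqrt{(1+4\beta C_P)K}.$$

The supremum of the left side over $\phi$ is the standard deviation of $U$ under $p$. ∎

**Proof of Theorem 4.** Write $P=p^{\otimes n}$. The constants $C_T$ and $C_P$ are unchanged under products, and finiteness of either implies a finite second moment. Theorem 3 therefore gives the "if" part of (a) and the implication $1\Rightarrow2$ in (b). The implication $2\Rightarrow3$ is immediate.

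For the converses, let $\theta(t)$ be the supremum of $P(\mathrm{dist}(x,A_0)>t)$ over all $n$ and all Borel sets $A_0\subset\mathbb R^{nd}$ with $P(A_0)\ge1/2$. We use two known results:

- If $\theta(t)\le e^{-ct^2}$ for some $c>0$ and all $t>0$, then $C_T<\infty$ [22].
- If $\theta(t)<1/2$ for some $t$, then $C_P<\infty$ [23].

Fix $n$, $A_0$ and $t$. Suppose that $A=\{x:\mathrm{dist}(x,A_0)>t\}$ has probability $P(A)=e^{-b}>0$. Define

$$F(x)=\frac\beta2\,\mathrm{dist}(x,A)^2,\qquad z=\mathbb E_Pe^{-F}\ge e^{-b},\qquad q=\frac{Pe^{-F}}z.$$

The function $F-\frac\beta2|x|^2$ is an infimum of affine functions, so $q\in\mathcal Q_{2\beta}$. Since $e^{-F/2}\ge e^{-F}$, we have $\int\sqrt{Pq}\ge\sqrt z$. Also $F\ge\beta t^2/2$ on $A_0$. Hence

$$B(P,q)\le b,\qquad\mathrm{KL}(P\|q)=\mathbb E_PF+\log z\ge\frac{\beta t^2}4-b.\tag{19}$$

If the inequality in (a) holds, then (19) gives $b\ge\beta t^2/(4C+4)$. So $\theta$ has Gaussian decay, and $C_T<\infty$.

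Now suppose that condition 3 holds with bound $C$. If $P(A)\ge1/4$, then $B(P,q)\le\log4$, which means $H^2(P,q)\le1/2$. In that case (19) forces $\beta t^2/4\le C+\log4$. For larger $t$ we therefore have $\theta(t)\le1/4$, and so $C_P<\infty$. ∎

### A.4 Proofs of the consequences for boosting

**Proof of Corollary 9.** By Proposition 1, $q_N\in\mathcal Q_\beta$. By Theorem 3(a) and (1), it suffices to prove that every $\xi\in\mathcal M_M$ satisfies

$$B(p,q_N)\le B(p,\xi)+\log(1+4M/N).\tag{20}$$

We adapt the usual analysis of greedy approximation [24]. Write $\sqrt\xi=\sum_i\lambda_ig^{(i)}$. Inner products between components are nonnegative, so $\sum_i\lambda_i^2\le1$ and hence $\sum_i\lambda_i\le\sqrt M$. Put $\rho=\langle f,\sqrt\xi\rangle$ and $\rho_n=\langle f,\bar g_n\rangle$. The sequence $\rho_n$ is nondecreasing. We may assume $\rho_N<\rho$, since otherwise (20) is trivial.

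For $n<N$,

$$\langle f-\rho_n\bar g_n,\sqrt\xi\rangle\ge\rho-\rho_n>0.$$

The maximum $c$ of (5) is therefore at least $(\rho-\rho_n)/\sqrt M$. The projection of $f$ onto the span of $\bar g_n$ and $g_{n+1}$ has squared norm $\rho_n^2+c^2$.

We check that this projection is a nonnegative combination. This is clear for $n=0$. For $n\ge1$, put $s=\langle g_{n+1},\bar g_n\rangle\in[0,1)$. The coefficients of $g_{n+1}$ and $\bar g_n$ are

$$\frac c{\sqrt{1-s^2}}\qquad\text{and}\qquad\frac{\rho_n-s\langle f,g_{n+1}\rangle}{1-s^2}.$$

Both are nonnegative, because $\langle f,g_{n+1}\rangle\le\rho_1\le\rho_n$. The normalized projection is thus feasible for the weight update, and

$$\rho_{n+1}^2\ge\rho_n^2+\frac{(\rho-\rho_n)^2}M.$$

Set $\eta_n=1-\rho_n^2/\rho^2$. Then $\eta_0=1$ and $\eta_{n+1}\le\eta_n-\eta_n^2/(4M)$. It follows that $1/\eta_N\ge1+N/(4M)$, that is, $\rho^2/\rho_N^2\le1+4M/N$. Taking logarithms gives (20). ∎

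**Proof of Corollary 10.** Let $U=\log(p/q)$. Theorem 1.1 of [4] states that

$$\mathbb E|I_n(\phi)-\mathbb E_p\phi|\le\|\phi\|_{L^2(p)}\Big(e^{-t/4}+2\sqrt{\mathbb P_p(U>K+t/2)}\Big)\quad\text{if }n=e^{K+t},$$

$$\mathbb P\big(I_n(1)\ge\tfrac12\big)\le e^{-t/2}+2\,\mathbb P_p(U\le K-t/2)\quad\text{if }n=e^{K-t}.$$

By Theorem 3(b) and Chebyshev's inequality, each tail probability on the right is at most $4v/t^2$. ∎
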